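\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathbb{HK}(\mathbf{B})}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\LL}{\mathcal{L}}

\title{On skew-Hamiltonian Matrices with a given\\
Krylov-Lagrangian Basis: a Proof from one Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every ordered basis of a Lagrangian subspace of $\R^{2n}$ is a Krylov
sequence of some skew-Hamiltonian matrix. Saltenberger and Senn proved
this, parametrized the affine space of all such matrices, and showed that
one explicit element $\Hh$ minimizes both the $2$-norm and the Frobenius
norm on it. We derive these results from one matrix identity with a scalar
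parameter $t$. At $t=1$ the identity is the parametrization. At $t=2$,
together with the triangle inequality, it shows that $\Hh$ is minimal in
every orthogonally invariant norm. The argument needs no block
decomposition, no eigenvector analysis and no dilation theorem. It also
covers the matrices with prescribed eigenvalues on the subspace.
\end{abstract}

\section{Introduction}

This note concerns an inverse problem for Krylov spaces of
skew-Hamiltonian matrices. We begin with the notions involved. Let
\[
J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}\in\R^{2n\times 2n},
\qquad A^\star:=J^TA^TJ\quad\text{for }A\in\R^{2n\times 2n}.
\]
A matrix $H$ is \emph{skew-Hamiltonian} if $H^\star=H$. A subspace
$\LL\subset\R^{2n}$ is \emph{isotropic} if $x^TJy=0$ for all $x,y\in\LL$,
and \emph{Lagrangian} if, in addition, $\dim\LL=n$.

The Krylov spaces $\operatorname{span}\{x,Hx,\ldots,H^{j-1}x\}$ of a
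skew-Hamiltonian matrix $H$ are isotropic, see Mehrmann and Watkins
\cite[Prop.~3.3]{MW}. Saltenberger and Senn \cite{SS} studied the converse
by means of the following set.

\begin{definition}
For an ordered basis $\mathbf{B}=(x_1,\ldots,x_n)$ of a Lagrangian subspace
$\LL\subset\R^{2n}$, put $X_L=[\,x_1\ \cdots\ x_{n-1}\,]$,
$X_R=[\,x_2\ \cdots\ x_n\,]$ and
\[
\HK=\{H\in\R^{2n\times2n}\;;\;H^\star=H,\ HX_L=X_R\}.
\]
\end{definition}

Their main result \cite[Thms.~1--4, Cor.~3]{SS} consists of three
statements, valid for every such $\mathbf{B}$. Here $X_L^+$ is the
Moore-Penrose pseudoinverse of $X_L$, and the columns of $X_L^\bot$ are an
orthonormal basis of $\operatorname{range}(X_L)^\bot$.
\begin{itemize}
\item[(i)] The matrix $\Hh=X_RX_L^++(X_RX_L^+)^\star$ belongs to $\HK$.
\item[(ii)] The elements of $\HK$ are exactly the matrices
$\Hh+J^TX_L^\bot S(X_L^\bot)^T$ with $S=-S^T\in\R^{(n+1)\times(n+1)}$. They
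form an affine space of dimension $n(n+1)/2$.
\item[(iii)] The matrix $\Hh$ minimizes the Frobenius norm and the $2$-norm
on $\HK$.
\end{itemize}

We know of two earlier routes to (i)--(iii). In \cite{SS}, an orthogonal
block decomposition gives (ii), and a second block computation handles the
Frobenius norm. The $2$-norm takes most of the effort. With $K=X_RX_L^+$,
the nonzero eigenvalues of $\Hh\Hh^T$ and $KK^T$ are matched by a case
analysis of eigenvectors, and then the Courant-Fischer theorem is applied.
The other route is to specialize the solution of the structured mapping
problem by Adhikari and Alam \cite[Thms.~3.1 and~3.3]{AA}, who extend work
of Mackey, Mackey and Tisseur \cite{MMT} from vectors to matrices. It uses a
block form obtained from a singular value decomposition and, for the
$2$-norm, the dilation theorem of Davis, Kahan and Weinberger \cite{DKW}.
Both routes treat the two norms separately, and both prove minimality in the
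$2$-norm by determining the minimum.

Our proof compares $\Hh$ directly with an arbitrary $H\in\HK$. If $P$ is the
orthogonal projector onto $\operatorname{range}(X_L)$, then
\[
(I-tP)^\star H(I-tP)=H-t\Hh\qquad\text{for all }t\in\R.
\]
The projector $I-P$ yields (ii), and the reflection $I-2P$ yields (iii) for
all orthogonally invariant norms at once. No norm has to be computed, and
(iii) does not depend on (ii).

The matrix $\Hh$ and the short verification of (i) are those of \cite{SS},
and a parametrization in terms of projectors appears in \cite{AA}. Averaging
a matrix with an isometric image of itself is a classical device. It
underlies the theorem of Fan and Hoffman \cite{FH} on the nearest Hermitian
matrix and the norm bounds for the diagonal and off-diagonal parts of a
matrix \cite{Bh,BCD}. For other problems with a common minimizer in all
unitarily invariant norms, including some with linear constraints, see Sun
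\cite{Sun} and the survey of Noferini and Poloni \cite[Sec.~2]{NP}. Our
contribution is the observation that isotropy makes $\Hh$ such an average
for \emph{every} element of $\HK$, and the proof that results from it.

The remaining sections have the following content.
\begin{itemize}
\item[(a)] Section~\ref{sec:construction} proves (i) together with the
identity (Theorem~\ref{thm:identity}) and deduces (ii)
(Theorem~\ref{thm:param}).
\item[(b)] Section~\ref{sec:special} deduces (iii)
(Theorem~\ref{thm:norm}), which completes the proof of the main result. It
then treats prescribed eigenvalues on $\LL$ (Theorem~\ref{thm:eig}).
\item[(c)] Section~\ref{sec:application} recovers the element of $\HK$
nearest to a given matrix in the Frobenius norm.
\end{itemize}
None of the proofs relies on a result from the works cited above.

\subsection{Notation and preliminary facts}

We write $I=I_{2n}$. Since $J^T=J^{-1}=-J$, the linear map
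$A\mapsto A^\star$ satisfies
\[
I^\star=I,\qquad (A^\star)^\star=A,\qquad (AB)^\star=B^\star A^\star,
\]
and it takes orthogonal matrices to orthogonal matrices. The condition
$H^\star=H$ is equivalent to $H^TJ=JH$, that is, to $JH$ being
skew-symmetric.

If $V$ has full column rank, then $V^+=(V^TV)^{-1}V^T$ is a left inverse of
$V$, and $VV^+$ is the orthogonal projector onto $\operatorname{range}(V)$.
Matrices without columns are allowed (this occurs for $n=1$), in which case
$VV^+=0$. A norm on $\R^{2n\times2n}$ is \emph{orthogonally invariant} if
$\|Q_1AQ_2\|=\|A\|$ for all $A$ and all orthogonal $Q_1,Q_2$. The $2$-norm
and the Frobenius norm are examples.

\section{Construction and parametrization of $\HK$}
\label{sec:construction}

Only two properties of the pair $(X_L,X_R)$ matter. We therefore consider
any $V,W\in\R^{2n\times m}$ with
\begin{equation}\label{eq:hyp}
\operatorname{rank}(V)=m,\qquad W^TJV=0,
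\end{equation}
and define
\begin{gather*}
\HH(V,W)=\{H\in\R^{2n\times2n}\;;\;H^\star=H,\ HV=W\},\\
P=VV^+,\qquad K=WV^+,\qquad \Hh=K+K^\star .
\end{gather*}
The pair $(V,W)=(X_L,X_R)$ satisfies \eqref{eq:hyp} with $m=n-1$, because
$\mathbf{B}$ is linearly independent and $\LL$ is isotropic. For this pair
$\HH(V,W)=\HK$, and $\Hh$ is the matrix in (i).

\begin{theorem}\label{thm:identity}
Let $V,W$ satisfy \eqref{eq:hyp}. Then $\Hh\in\HH(V,W)$, and for all
$H\in\HH(V,W)$ and $t\in\R$,
\begin{equation}\label{eq:identity}
(I-tP)^\star H(I-tP)=H-t\Hh .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:hyp} we have $K^\star V=J^T(V^+)^TW^TJV=0$. Hence
$\Hh V=KV=W$, and clearly $\Hh^\star=\Hh$. Any $H\in\HH(V,W)$ satisfies
\[
HP=WV^+=K,\qquad P^\star H=(HP)^\star=K^\star,\qquad
P^\star HP=K^\star VV^+=0 .
\]
Multiplying out the left-hand side of \eqref{eq:identity} thus gives
$H-t(K+K^\star)$.
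\end{proof}

This proves (i). The parametrization is the case $t=1$.

\begin{theorem}\label{thm:param}
Let $V,W$ satisfy \eqref{eq:hyp}, and let the columns of
$U\in\R^{2n\times(2n-m)}$ be an orthonormal basis of
$\operatorname{range}(V)^\bot$. Then $H\in\HH(V,W)$ if and only if
\begin{equation}\label{eq:param}
H=\Hh+J^TUSU^T
\end{equation}
for a skew-symmetric matrix $S$ of order $2n-m$. This matrix $S$ is unique.
\end{theorem}

\begin{proof}
Let $H\in\HH(V,W)$. As $I-P=UU^T$, identity \eqref{eq:identity} with $t=1$
reads
\[
H-\Hh=J^TU\,(U^TJHU)\,U^T,
\]
and $S=U^TJHU$ is skew-symmetric because $JH$ is. Conversely, if $S=-S^T$,
then $J^TUSU^T$ is skew-Hamiltonian and annihilates $V$, so
\eqref{eq:param} lies in $\HH(V,W)$. Finally, \eqref{eq:param} forces
$S=U^TJ(H-\Hh)U$.
\end{proof}

For $\HK$ we have $U=X_L^\bot$ and $2n-m=n+1$. The skew-symmetric matrices
of order $n+1$ form a space of dimension $n(n+1)/2$, so (ii) is proved.

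\section{Distinguished elements in $\HK$}
\label{sec:special}

We turn to elements of least norm, and then to elements with a given
spectrum on $\LL$.

\subsection{Matrices in $\HK$ with smallest norm}

Minimality is the case $t=2$ of the identity.

\begin{theorem}\label{thm:norm}
Let $V,W$ satisfy \eqref{eq:hyp}. Then, for every orthogonally invariant
norm,
\[
\|\Hh\|\le\|H\|\qquad\forall\,H\in\HH(V,W).
\]
\end{theorem}

\begin{proof}
The reflection $R=I-2P$ is orthogonal, and hence so is $R^\star$. By
\eqref{eq:identity} with $t=2$,
\[
2\|\Hh\|=\|H-R^\star HR\|\le\|H\|+\|R^\star HR\|=2\|H\|.\qedhere
\]
\end{proof}

This proves (iii), and the proof of the main result is complete.

The value of the minimum played no role. For completeness we determine it
for the two usual norms; the $2$-norm value for $\HK$ is
\cite[Lem.~2]{SS}. We also record uniqueness in the Frobenius norm. Both
facts are contained in \cite[Thm.~3.3]{AA} as well.

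\begin{corollary}
Let $V,W$ satisfy \eqref{eq:hyp}. Then $\Hh$ is the only minimizer of the
Frobenius norm on $\HH(V,W)$. Moreover, $\|\Hh\|_F=\sqrt2\,\|K\|_F$ and
$\|\Hh\|_2=\|K\|_2$.
\end{corollary}

\begin{proof}
For $H\in\HH(V,W)$ we have $\|H-2\Hh\|_F=\|R^\star HR\|_F=\|H\|_F$. The
parallelogram law then gives $\|H\|_F^2=\|\Hh\|_F^2+\|H-\Hh\|_F^2$, which
proves uniqueness.

Next, $KP=K$ and $K^\star P=0$. Applying $\star$, we see that the orthogonal
projector $P^\star=J^TPJ$ satisfies $P^\star K^\star=K^\star$ and
$P^\star K=0$. So $K$ and $K^\star$ have orthogonal ranges. They have the
same Frobenius norm and the same $2$-norm. Hence
$\|\Hh\|_F^2=2\|K\|_F^2$ and, for all $z\in\R^{2n}$,
\[
\|\Hh z\|_2^2=\|KPz\|_2^2+\|K^\star(I-P)z\|_2^2\le\|K\|_2^2\,\|z\|_2^2 .
\]
Thus $\|\Hh\|_2\le\|K\|_2$, and $K=\Hh P$ gives the reverse inequality.
\end{proof}

In particular, if $\mathbf{B}$ is orthonormal and $n\ge2$, the least
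$2$-norm on $\HK$ is $\|X_RX_L^T\|_2=1$, as in \cite[Lem.~1]{SS}.

The condition $W^TJV=0$ explains why the dilation theorem used in \cite{AA}
can be avoided. Without it, the two norms need not have a common minimizer.
For example, let $n=2$ and
\[
H_s=J^T\begin{bmatrix}0&1&1&0\\-1&0&0&1\\-1&0&0&s\\0&-1&-s&0\end{bmatrix},
\qquad s\in\R .
\]
These are all the skew-Hamiltonian matrices that share their first two
columns with $H_0$. The Frobenius norm is smallest only at $s=0$, whereas
$\|H_{-1}\|_2=\sqrt2<(1+\sqrt5)/2=\|H_0\|_2$.

\subsection{Matrices in $\HK$ with given eigenvalues on $\LL$}

Let $\lambda_1,\ldots,\lambda_n\in\mathbb{C}$ be closed under conjugation,
counting multiplicities. We associate with them a real polynomial and its
companion matrix,
\[
p(\zeta)=\prod_{k=1}^n(\zeta-\lambda_k)
=\zeta^n+a_{n-1}\zeta^{n-1}+\cdots+a_0,\qquad
C=[\,e_2\ \cdots\ e_n\ \ {-a}\,],
\]
where $a=[\,a_0\ \cdots\ a_{n-1}\,]^T$ and $e_k$ is the $k$-th unit vector
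of $\R^n$. The parametrization below and the use of $C$ are from
\cite[Thm.~5]{SS}. Here it is a second instance of
Theorem~\ref{thm:param}, and minimality comes with it.

\begin{theorem}\label{thm:eig}
Let $\mathbf{B}=(x_1,\ldots,x_n)$ be an ordered basis of a Lagrangian
subspace $\LL$, let $X=[\,x_1\ \cdots\ x_n\,]$, and let the columns of
$X^\bot$ be an orthonormal basis of $\LL^\bot$. Then $\LL$ is invariant
under every $H\in\HK$. The matrices $H\in\HK$ for which $H|_\LL$ has the
eigenvalues $\lambda_1,\ldots,\lambda_n$ are exactly
\[
H=\widetilde H+J^TX^\bot S(X^\bot)^T,\qquad S=-S^T\in\R^{n\times n},
\]
where $\widetilde H=XCX^++(XCX^+)^\star$. Among them, $\widetilde H$
minimizes every orthogonally invariant norm.
\end{theorem}

\begin{proof}
Let $H\in\HK$. The matrix $X^TJHX$ is skew-symmetric, and its first $n-1$
columns $X^TJx_2,\ldots,X^TJx_n$ vanish. It is therefore zero. The null
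space of $X^TJ$ has dimension $n$ and contains $\LL$, so it equals $\LL$.
Hence $H\LL\subset\LL$.

Since $Hx_k=x_{k+1}$ for $k<n$, the matrix of $H|_\LL$ in the basis
$\mathbf{B}$ is a companion matrix. Its characteristic polynomial is $p$ if
and only if it equals $C$, that is, if and only if $HX=XC$. Conversely,
$HX=XC$ implies $HX_L=X_R$. The set to be described is thus $\HH(X,XC)$.
The pair $(X,XC)$ satisfies \eqref{eq:hyp} with $m=n$, so
Theorems~\ref{thm:param} and~\ref{thm:norm} apply.
\end{proof}

\section{An application}
\label{sec:application}

In \cite[Sec.~4]{SS}, a perturbed skew-Hamiltonian matrix $A$ is replaced by
the nearest element of $\HK$. The solution given in \cite[Lem.~3]{SS} can be
written with a parameter in which $\Hh$ does not occur.

\begin{corollary}
Let $\mathbf{B}$ be an ordered basis of a Lagrangian subspace, let
$U=X_L^\bot$, and let $A\in\R^{2n\times2n}$. The unique minimizer of
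$\|H-A\|_F$ on $\HK$ is
\[
H=\Hh+J^TUS_AU^T,\qquad S_A=\tfrac12\,U^T(JA+A^TJ)U .
\]
\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:param}, the parameter of $H\in\HK$ is
$S=U^TJHU$. In particular, $U^TJ\Hh U=0$. As $S_A$ is the skew-symmetric
part of $U^TJAU$, any $H$ of the form \eqref{eq:param} satisfies
\begin{align*}
\|H-A\|_F^2-\|\Hh-A\|_F^2
&=\|S\|_F^2-2\operatorname{tr}(S^TU^TJAU)\\
&=\|S-S_A\|_F^2-\|S_A\|_F^2 .
\end{align*}
This is smallest exactly for $S=S_A$.
\end{proof}

\section{Conclusions}

For an ordered basis $\mathbf{B}$ of a Lagrangian subspace, isotropy makes
the quadratic term of $(I-tP)^\star H(I-tP)$ vanish for every $H\in\HK$,
while the linear term is always $-t\Hh$. The parametrization and both
minimum norm theorems of Saltenberger and Senn are the cases $t=1$ and $t=2$
of this fact. The same lines give minimality in every orthogonally invariant
norm, and they apply to any skew-Hamiltonian mapping problem $HV=W$ in which
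$V$ has full column rank and $W^TJV=0$.

\end{document}
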